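# Minimax Bounds and Chained Truncation Boundaries for Importance Sampling with Many Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sample from a nominal distribution is often reused, through importance sampling, to estimate performance under a whole family of target distributions. Truncating each likelihood ratio gives exponential concentration target by target, but the largest error over the family may fail to vanish for every choice of boundaries. For every family, we determine the smallest uniform error that any estimator can achieve from $n$ observations, to within a factor of order $\ln n$. The answer is a truncation bias plus a Gaussian width, and it is attained with exponential concentration by *chained truncation*. Nothing is assumed about the number of targets or the moments of their likelihood ratios, and the output function may range over any symmetric convex class of bounded functions. The logarithm cannot be removed: on some families, every estimator that is linear in the outputs loses a factor of order $\ln n$. When only boundedness is known and linear estimators are given $n^{1+\eta}$ observations, their worst-case loss has exact order $1/\eta$.

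## 1. Introduction

Importance sampling (IS) lets one simulation experiment answer questions about many input distributions. Suppose inputs $X_1,\dots,X_n$ were drawn independently from a nominal distribution $P_0$ and produced outputs $Y_1,\dots,Y_n$. If a target $P_\theta$ has likelihood ratio (LR) $l_\theta=dP_\theta/dP_0$, its performance is $\bar h(\theta)=\mathbb E[l_\theta(X)Y]$. The truncated LR (TruLR) estimator with boundary $\tau$ is
$$
\frac1n\sum_{i=1}^n Y_i\min\{l_\theta(X_i),\tau\}.
$$
Liang, Jiang and Fu (2025) optimize $\tau$ for one target. For $|Y|\le1$ and $I_\alpha=\mathbb E[l_\theta(X)^\alpha]<\infty$ with $1<\alpha\le2$, they obtain an error of order $I_\alpha^{1/\alpha}(\ln(2/\delta)/n)^{1-1/\alpha}$ with probability $1-\delta$.

The uses that motivate data reuse, however, involve many targets at once.

**Example 1 (Price surface).** Paths simulated under one market model are stored and later used to price an option under every model in a calibration range. The whole surface must be accurate.

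**Example 2 (Policy selection).** A log collected under one policy is used to evaluate a class of policies, and the apparent best is deployed. The choice depends on the data, so a bound for each fixed policy does not protect it.

Our first goal is to find how small $\sup_\theta|\hat h(\theta)-\bar h(\theta)|$ can be made for a given family, and which truncation scheme achieves it. Our second goal is to find how much is lost by reweighting the outputs instead of processing them in an arbitrary way.

The closest work to ours is of two kinds. For one target, the theory of linear functionals (Donoho 1994, Juditsky and Nemirovski 2009) shows that linear estimators are optimal up to a constant. A union bound extends this to $M$ targets at the cost of a factor $\sqrt{\ln M}$, which can be a power of $n$. For arbitrary families with uniformly bounded $l_\theta$, Hu, Peale and Reingold (2022) characterize the sample size needed for error $\epsilon$ up to powers of $1/\epsilon$. Neither approach determines the convergence rate of a general family.

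Our contributions are as follows.

- We introduce chained truncation and prove a uniform exponential concentration bound for it, in terms of an explicit complexity $\Gamma_n$ (Theorem 1).
- We prove that, for every family, no estimator improves on $\Gamma_n$ by more than a factor of order $\ln n$ (Theorem 2). The proof constructs the weights by repeatedly truncating residuals.
- We show that a moderately larger sample reduces this factor, to a constant when $n$ is replaced by $n^{1+\eta}$ (Theorem 3).
- We prove that both factors are tight for all estimators linear in the outputs (Theorem 4).

Section 2 reviews the literature. Section 3 sets up the problem and gives basic anti-concentration bounds. Section 4 contains the method and the four theorems. Section 5 works out examples, and Section 6 concludes. Propositions and lemmas are proved in the appendices.

## 2. Literature Review

Truncated IS goes back to Ionides (2008). Exponential concentration for truncated or smoothed weights was developed by Papini et al. (2019), Metelli et al. (2021) and Liang et al. (2025). The anti-concentration bounds in the last two papers concern the untruncated LR estimator. Minimax results for one target include Wang et al. (2017), Hirshberg et al. (2019) and Ma et al. (2022). Uniform upper bounds for particular weighted estimators appear in Cortes et al. (2010) and Swaminathan and Joachims (2015).

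Reuse across experiments is the subject of green simulation (Feng and Staum 2017). Feng and Song (2020), Demange-Chryst et al. (2022), Chen et al. (2024) and Beh and Morio (2026) choose the sampling distribution to serve several targets. Here, as in Liang et al. (2025), that distribution is fixed.

In Gaussian models, Juditsky and Nemirovski (2020) estimate many linear functionals separately and then combine the estimates. They prove near-optimality when the signal set and the loss have a quadratic description. Theorem 2 is a result of this type for bounded regression, with no such structural condition.

Our proofs borrow several ideas.

- Truncation along a chain is classical in empirical process theory (Ossiander 1987). Bartl and Mendelson (2025) chain robust mean estimators to obtain Gaussian-width upper bounds. Theorem 1 is in this tradition.
- Decomposing successive residuals with a geometrically changing penalty appears in image processing (Tadmor et al. 2004). The new step in Theorem 2 is to show that the existence of any accurate estimator forces different targets to share the pieces of this decomposition.
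- Lemma 3 adapts convexity arguments from entropy duality (Bourgain et al. 1989, Artstein et al. 2004).
- Theorem 4 uses the fact that detecting a signal is easier than estimating it (Ingster and Suslina 2003).

## 3. Uniform Estimation over a Family of Targets

Write $\langle f,g\rangle=\int fg\,dP_0$. Let $\|\cdot\|_p$ be the $L_p(P_0)$ norm, with $\|\cdot\|=\|\cdot\|_2$. Truncation at $\tau$ is $[f]_\tau=\max\{-\tau,\min\{f,\tau\}\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Let $\Theta$ be finite or countable, and let $\{l_\theta\}_{\theta\in\Theta}$ be a known bounded subset of $L_1(P_0)$. We allow signed $l_\theta$, so differences and derivatives of LRs are covered.

Let $\mathcal B=\{h:|h|\le1\}$. Prior knowledge about the output is a set $\mathcal H\subseteq\mathcal B$ that is convex, symmetric ($\mathcal H=-\mathcal H$) and closed in $L_2$. The main case is $\mathcal H=\mathcal B$. A *model* is a law of $(X,Y)$ with $X\sim P_0$, $|Y|\le1$ and $h(x)=\mathbb E[Y\mid X=x]\in\mathcal H$. Then $\bar h(\theta)=\langle l_\theta,h\rangle$. Define
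$$
\|f\|_{\mathcal H}=\sup_{h\in\mathcal H}\langle f,h\rangle,\qquad \|h\|_\Theta=\sup_\theta|\langle l_\theta,h\rangle|.
$$
Note that $\|f\|_{\mathcal H}\le\|f\|_1$, with equality for $\mathcal H=\mathcal B$. Throughout, we assume $\delta\le1/8$ and $L\le n$, where
$$
L=\ln(2/\delta),\qquad \Lambda=\ln(en/L).
$$

**Definition 1 (Minimax errors).** An estimator is *$r$-accurate* if, under every model,
$$
\Pr\Big(\sup_\theta|\hat h(\theta)-\bar h(\theta)|\le r\Big)\ge1-\delta .
$$
Let $R_n(\delta)$ be the infimum of such $r$ over all estimators. Let $W_n(\delta)$ be the infimum over *weighted* estimators, those of the form $\hat h(\theta)=\sum_i w_{\theta,i}(X_1,\dots,X_n)Y_i$.

Weighted estimators include LR, TruLR, self-normalized IS, Pareto smoothed IS (Vehtari et al. 2024), least-squares control variates, and kriging with a fixed covariance function.

**Remark 1.** An unbounded output with a known envelope, $|Y|\le H(X)$, is covered by replacing $Y$ with $Y/H(X)$ and $l_\theta$ with $Hl_\theta$. The means of $H$ under the targets must be bounded, but no moment generating function is needed.

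One boundary per target is not enough, even when every target is close to $P_0$.

**Proposition 1.** *Let $P_0$ be the law of a sequence of independent standard normal variables, and let $P_\theta$ shift its mean to $\theta$. Fix $0<\gamma<1/2$, and let $\Theta$ consist of the finitely supported rational sequences with $\sum_k k^{2\gamma}\theta_k^2\le1$. Then $I_2\le e$ for every target. Nevertheless, for $Y\equiv1$, every $n$, and any boundaries $\tau_\theta\ge0$, the uniform error of TruLR is at least $1$ almost surely.*

The next anti-concentration bounds are all that we use about general estimators.

**Proposition 2.** *Let $r>R_n(\delta)$.*

*(a) If $M\subseteq\mathcal H$ and $\|m-m'\|_\Theta>2r$ for all distinct $m,m'\in M$, then*
$$
\sum_{m\in M}e^{-n\|m\|^2}\le2. \tag{1}
$$

*(b) Every $h\in\mathcal H$ satisfies $\|h\|_\Theta\le r\max\{1,\,4\|h\|\sqrt{n/L}\}$.*

*If $P_0$ has no atoms and $\mathcal H=\mathcal B$, both statements hold even when accuracy is required only for deterministic outputs $Y=h(X)$.*

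## 4. The Chained Truncation Method

### 4.1. Concentration inequality

Let $G$ be the centered Gaussian process on $L_2(P_0)$ with $\mathbb E[G(f)G(g)]=\langle f,g\rangle$.

**Definition 2 (Complexity).**
$$
\Gamma_n(\delta)=\inf_{\{a_\theta\}\subset L_2}\left\{\sup_\theta\|l_\theta-a_\theta\|_{\mathcal H}+\frac{\mathbb E\sup_\theta|G(a_\theta)|}{\sqrt n}+\sqrt{\frac Ln}\,\sup_\theta\|a_\theta\|\right\}.
$$

The first term is the bias from replacing $l_\theta$ by $a_\theta$. The second measures the richness of the modified family. The third is the deviation term for a single target.

**Definition 3 (Chain).** A *chain* consists of countably many links $\nu$ and a finite set $\mathcal N_\theta$ of links for each target. Each link has a function $f_\nu\in L_2$ and a price $\kappa_\nu\ge1$, and the prices satisfy $\sum_\nu e^{-\kappa_\nu}\le1$. The *cost* of the chain at sample size $n$ is
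$$
\sup_\theta\left\{\Big\|l_\theta-\sum_{\nu\in\mathcal N_\theta}f_\nu\Big\|_{\mathcal H}+\sum_{\nu\in\mathcal N_\theta}\|f_\nu\|\sqrt{\frac{\kappa_\nu+L}{n}}\right\}.
$$

The chained truncation estimator gives each link its own boundary:
$$
\hat h(\theta)=\frac1n\sum_{i=1}^nY_i\sum_{\nu\in\mathcal N_\theta}[f_\nu(X_i)]_{\tau_\nu},\qquad \tau_\nu=\|f_\nu\|\sqrt{\frac{n}{\kappa_\nu+L}}. \tag{2}
$$

**Lemma 1.** *The infimum of the costs of all chains lies between $\Gamma_n(\delta)/4$ and $C\,\Gamma_n(\delta)$.*

**Theorem 1.** *For a chain of cost $\rho$, the estimator (2) is $3\rho$-accurate. Hence $R_n(\delta)\le W_n(\delta)\le C\,\Gamma_n(\delta)$.*

*Proof.* Fix a link and put $k=\kappa_\nu+L$. The variable $Y[f_\nu(X)]_{\tau_\nu}$ is bounded by $\tau_\nu$ and has second moment at most $\|f_\nu\|^2$. By Bernstein's inequality (Boucheron et al. 2013), its sample mean is within $\|f_\nu\|\sqrt{2k/n}+2\tau_\nu k/(3n)$ of its expectation, except with probability $2e^{-k}$.

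That expectation differs from $\langle f_\nu,h\rangle$ by at most $\int(|f_\nu|-\tau_\nu)_+\,dP_0\le\|f_\nu\|^2/(4\tau_\nu)$. The two errors total at most $3\|f_\nu\|\sqrt{k/n}$.

The exceptional probabilities sum to at most $\delta$. Adding the errors over $\mathcal N_\theta$, together with the bias from the remainder, proves the first claim. Lemma 1 gives the second. $\square$

### 4.2. Truncation boundaries and optimality among all estimators

For $f\in L_1$ and $\tau>0$, let
$$
\Psi_\tau(f)=\max_{h\in\mathcal H}\Big\{\langle f,h\rangle-\frac\tau2\|h\|^2\Big\}\ \ge 0 .
$$
When $\mathcal H=\mathcal B$, the maximizer $m$ satisfies $\tau m=[f]_\tau$. In general, $\tau m$ plays the role of $f$ truncated at $\tau$.

**Lemma 2.** *The maximizer exists and is unique. If $m$ and $m'$ are the maximizers for $f$ and $f'$, and $a\in L_2$, then*
$$
\Psi_\tau(f)=\|f-\tau m\|_{\mathcal H}+\frac\tau2\|m\|^2\le\|f-a\|_{\mathcal H}+\frac{\|a\|^2}{2\tau}, \tag{3}
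$$
$$
\tau\|m-m'\|^2\le\langle f-f',m-m'\rangle. \tag{4}
$$

Inequality (4) links truncation to statistical difficulty. A truncated residual, divided by its boundary, is itself an admissible output function. If two targets have very different truncated residuals, then every accurate estimator must distinguish the corresponding output functions. Inequality (1) limits how many of these there can be.

**Construction.** Fix $r>0$. Set $J=\lceil\log_2(n/L)\rceil$ and use the boundaries
$$
\tau_j=2^{-j}\,\frac{rn}{L},\qquad j=0,\dots,J.
$$
Start with all targets in one class and $a_{\theta,0}=0$. For $j=0,\dots,J-1$, do the following within each class.

1. *Truncate.* Let $m_{\theta,j}$ be the maximizer in $\Psi_{\tau_j}(l_\theta-a_{\theta,j})$.
2. *Share.* Among these functions, choose a maximal set of representatives with pairwise squared distances greater than $4r/\tau_j$. Assign each $\theta$ a representative $\bar m_{\theta,j}$ with $\|m_{\theta,j}-\bar m_{\theta,j}\|^2\le4r/\tau_j$.
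3. *Subtract.* Put $a_{\theta,j+1}=a_{\theta,j}+\tau_j\bar m_{\theta,j}$, and split the class according to the representatives.

Each new class defines one link, used by all its members. Its function is $\tau_j\bar m_{\theta,j}$ and its price is
$$
\kappa_{\theta,j}=\sum_{i\le j}\big(n\|\bar m_{\theta,i}\|^2+2\big).
$$

**Theorem 2.** *If $r>R_n(\delta)$, the construction yields a chain of cost at most $120\Lambda r$. Hence, for every family and every $\mathcal H$,*
$$
\frac{c\,\Gamma_n(\delta)}{\ln(en/L)}\le R_n(\delta)\le W_n(\delta)\le C\,\Gamma_n(\delta).
$$

*Proof.* We first check the prices. Targets in the same class at step $j$ have the same $a_{\theta,j}$, so their residuals differ by $l_\theta-l_{\theta'}$. For two distinct representatives $m=m_{\theta,j}$ and $m'=m_{\theta',j}$ in that class, (4) gives
$$
4r<\tau_j\|m-m'\|^2\le\langle l_\theta-l_{\theta'},m-m'\rangle\le2\|m-m'\|_\Theta .
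$$
Thus the representatives in each class satisfy (1). By induction, $\sum e^{-\kappa}$ over the links created at step $j$ is at most $(2e^{-2})^{j+1}$. The sum over all steps is less than $1$.

Next fix $\theta$, drop it from the subscripts, and put $\psi_j=\Psi_{\tau_j}(l-a_j)$. Proposition 2(b), with $x=\|h\|\sqrt{n/L}$, gives
$$
\psi_0=\Psi_{\tau_0}(l)\le r\sup_{x\ge0}\big(\max\{1,4x\}-x^2/2\big)=8r. \tag{5}
$$
Apply the inequality in (3) at $\tau_{j+1}=\tau_j/2$ with $a=\tau_j(m_j-\bar m_j)$, and then the equality at $\tau_j$:
$$
\psi_{j+1}\le\|l-a_j-\tau_jm_j\|_{\mathcal H}+\tau_j\|m_j-\bar m_j\|^2\le\psi_j-\frac{\tau_j}2\|m_j\|^2+4r .
$$
Summing over $j$,
$$
\psi_J+\frac12\sum_{j<J}\tau_j\|m_j\|^2\le(8+4J)r. \tag{6}
$$
Since $\tau_J\le r$ and $\|h\|\le1$ on $\mathcal H$, the remainder satisfies
$$
\|l-a_J\|_{\mathcal H}\le\psi_J+r/2\le(9+4J)r .
$$

It remains to bound the contribution of the links. From $\tau_j\|\bar m_j\|^2\le2\tau_j\|m_j\|^2+8r$ and (6),
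$$
E:=\sum_{j<J}\tau_j\|\bar m_j\|^2\le(32+24J)r .
$$
Because $\sum_{j\ge i}\tau_j\le2\tau_i$, we have $\sum_j\tau_j(\kappa_j+L)\le2nE+8\tau_0+2\tau_0L$. The inequality $xy\le(x^2+y^2)/2$ now gives
$$
\sum_{j<J}\tau_j\|\bar m_j\|\sqrt{\frac{\kappa_j+L}n}\le\frac E2+E+\frac{4r}L+r\le(51+36J)r .
$$
The cost is therefore at most $(60+40J)r\le120\Lambda r$. Let $r\downarrow R_n(\delta)$ and apply Lemma 1 and Theorem 1. $\square$

**Remark 2.** The value of $R_n(\delta)$ need not be known. The proof uses $r>R_n(\delta)$ only through (1) and (5), and both can be checked without any outputs. One can therefore run the construction on a geometric grid of $r$ and keep the smallest value that passes. A value that fails is a certified lower bound on $R_n(\delta)$.

### 4.3. Trading accuracy for sample size

A factor $\ln n$ matters when the error decays slowly. For $\mathcal H=\mathcal B$, it can be exchanged for extra observations. Define
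$$
\|f\|_{(s)}=\sup\{\langle f,h\rangle:\ |h|\le1,\ \|h\|^2\le s\},\qquad 0<s\le1 .
$$
This norm is nondecreasing in $s$ and in $|f|$. It satisfies $\|f\|_{(s)}\le2\|f\|_{(s/4)}$ and $\|f\|_{(1)}=\|f\|_1$.

Suppose $\|f\|_{(s)}\le\rho$. By scaling, $\langle f,h\rangle\le\rho\max\{1,\|h\|/\sqrt s\}$ on $\mathcal B$. With (3), this gives
$$
\Psi_\tau(f)\le\rho,\qquad\|f-[f]_\tau\|_1\le\rho,\qquad\|[f]_\tau\|\le\rho\sqrt{2/s}\qquad\text{for }\tau=\rho/s. \tag{7}
$$

**Lemma 3.** *Let $\mathcal H=\mathcal B$, $r>R_n(\delta)$ and $L/n\le s\le1$. Then $\Theta$ can be partitioned into at most $\exp(C_0ns\Lambda)$ classes, within each of which $\|l_\theta-l_{\theta'}\|_{(s)}\le160r$. Here $C_0$ is universal.*

**Theorem 3.** *Let $\mathcal H=\mathcal B$. For every integer $K\ge2\Lambda^2$,*
$$
W_{Kn}(\delta)\le C\,\Gamma_{Kn}(\delta)\le C'\Big(1+\frac{\ln(n/L)}{\ln K}\Big)R_n(\delta),
$$
*where $C$ and $C'$ are universal.*

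*Proof.* Let $r>R_n(\delta)$ and $b=K/\Lambda$, so that $b\ge\sqrt{2K}\ge2$. Put $J=\lceil\ln(n/L)/\ln b\rceil$ and $s_j=\min\{1,b^jL/n\}$.

For $j\ge1$, fix one member of each class in the partition of Lemma 3 at $s_j$. Let $\pi_j(\theta)$ be the function $l$ of the member fixed in the class of $\theta$. Put $\pi_0=0$. Then $\|l_\theta-\pi_j(\theta)\|_{(s_j)}\le160r$ for all $j$, where the case $j=0$ follows from Proposition 2(b).

For $j<J$, the increment $\Delta_j=\pi_{j+1}-\pi_j$ therefore has $\|\Delta_j\|_{(s_j)}\le320r$. Use the links $f_j=[\Delta_j]_{320r/s_j}$. At level $j$ there are at most $\exp(2C_0Kns_j)$ of them. The prices $\kappa_j=(2C_0+1)Kns_j$ are admissible, because $ns_j\ge2^jL$.

By (7), $\|\Delta_j-f_j\|_1\le320r$ and $\|f_j\|\sqrt{(\kappa_j+L)/(Kn)}\le Cr$. Also $\|l_\theta-\pi_J(\theta)\|_1\le160r$. The cost at sample size $Kn$ is thus at most $C(1+J)r$. Apply Lemma 1 and Theorem 1. $\square$

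### 4.4. Tightness

**Theorem 4.** *Let $\mathcal H=\mathcal B$ and $\delta=1/8$. For all integers $n\ge3$ and $K\ge1$, there are a nominal distribution and a finite family of probability targets with*
$$
W_{Kn}(\delta)\ge c\Big(1+\frac{\ln n}{\ln(2K)}\Big)R_n(\delta).
$$

The targets will be the leaves of a tree, with one stratum of the input space for each level. A weighted estimator incurs an error in every stratum. A nonlinear estimator can use later strata to find the few branches on which earlier strata need to be estimated.

**The family.** Let $\lambda=2000$ and $q=q_0K^2$, where $q_0$ is a large universal integer. Put
$$
J=\Big\lfloor\frac{\ln n}{\ln(512q)}\Big\rfloor,\qquad k_j=J^6q^j,\qquad d_j=8Kk_j,\qquad s_j=4k_j/n .
$$
For $J\ge1$ we have $\sum_{j=1}^Js_j\le8J^6q^J/n\le(512q)^J/n\le1$.

A target is $\theta=(u_1,\dots,u_J)$ with $u_j\in\{\pm d_j^{-1/2}\}^{d_j}$. A *node* is a prefix $v=(u_1,\dots,u_m)$, of length $|v|=m\ge0$. There are at most $e^{d_m}$ nodes of length $m$. For vectors, $|\cdot|$ is the Euclidean norm.

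**Lemma 4.** *There are matrices $M_{j,v}$, for $1\le j\le J$ and $|v|<j$, with $\lambda^{j-1}d_j$ rows and $\lambda^{j-1-|v|}d_j$ orthonormal columns, such that the following hold.*

*(a) If $v'$ extends $v$, the range of $M_{j,v'}$ lies in the range of $M_{j,v}$.*

*(b) If $\ell\ge1$ and $v_1,\dots,v_{\lambda^\ell}$ have length $|v|+\ell<j$ and extend distinct children of $v$, then for all $\beta$,*
$$
\sum_{p}|M_{j,v_p}^\top\beta|^2\le80\,|M_{j,v}^\top\beta|^2 .
$$

Under $P_0$, the input is $X=(j,x)$. The stratum $j\in\{1,\dots,J\}$ has probability $s_j$, and $x$ is then standard normal in dimension $\lambda^{j-1}d_j$. The remaining mass forms a stratum $0$ on which all LRs vanish. Put $\theta_{<j}=(u_1,\dots,u_{j-1})$, and define the unit vector $z_j(\theta)=M_{j,\theta_{<j}}u_j$. The LRs are
$$
l_\theta(j,x)=\frac1{Js_j}\Big(1+\frac{[z_j(\theta)\cdot x]_J}{J}\Big).
$$
These are probability densities with respect to $P_0$.

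For any model, let $\mu_j=\mathbb E[Y\mid j]$ and $\beta_j=\mathbb E[Yx\mid j]$, so that $|\beta_j|\le1$. A standard normal $Z$ has $\mathbb E(|Z|-J)_+\le1/(4J)$, and therefore
$$
\Big|\bar h(\theta)-\frac1J\sum_j\mu_j-\frac1{J^2}\sum_jz_j(\theta)\cdot\beta_j\Big|\le\frac1{4J^2}. \tag{8}
$$

The next two lemmas hold for this family when $J\ge J_0$, where $J_0$ is universal.

**Lemma 5.** $R_n(1/8)\le10/J^2$.

**Lemma 6.** $W_{Kn}(1/8)\ge c/J$.

*Proof of Theorem 4.* If $J\ge J_0$, combine Lemmas 5 and 6. Otherwise $\ln n/\ln(2K)\le C$, and it suffices to find a family with $W_{Kn}\ge R_n$.

Take one target supported on a set $A$ with $P_0(A)=1/(2Kn)$. With probability at least $1/2$, all $Kn$ inputs miss $A$, and the outputs $\pm\mathbf 1_A(X)$ then produce the same data. Under one of these two models, the error is at least $1$ with probability at least $1/4$. Hence $W_{Kn}\ge1\ge R_n$. $\square$

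**Corollary 1.** *Let $\mathcal H=\mathcal B$ and $\delta=1/8$. With suprema over all nominal distributions and target families, and up to universal constants,*
$$
\sup\frac{W_n}{R_n}\asymp\ln n,\qquad\quad \sup\frac{W_{Kn}}{R_n}\asymp1+\frac{\ln n}{\ln K}\quad\text{for }K\ge2\ln^2(en).
$$
*In particular, for fixed $0<\eta\le1$, $K=\lceil n^\eta\rceil$ and large $n$, the second ratio has order $1/\eta$.*

## 5. Examples

Both examples take $\mathcal H=\mathcal B$.

### 5.1. Gaussian shifts

Consider the family of Proposition 1, on which TruLR fails. Let $a_\theta$ be the LR obtained by keeping the first $n$ coordinates of $\theta$. Pinsker's inequality gives $\|l_\theta-a_\theta\|_1\le n^{-\gamma}$.

Differentiating in $\theta$ shows that $\|l_\theta-l_{\theta'}\|\le\sqrt{2e}\,|\theta-\theta'|$ on the unit ball. The Sudakov–Fernique inequality then gives $\mathbb E\sup_\theta|G(a_\theta)|\le C(\sum_{k\le n}k^{-2\gamma})^{1/2}$. Hence $\Gamma_n(\delta)\le C_\gamma n^{-\gamma}+\sqrt{eL/n}$.

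For the converse, put $d=16n$. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ vectors $u\in\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. Taking $\theta$ near $d^{-\gamma}u$ shows that the functions $\operatorname{sign}(u\cdot x)$ are $d^{-\gamma}/5$-separated in $\|\cdot\|_\Theta$. Since $e^{d/8-n}>2$, Proposition 2(a) gives $R_n\ge d^{-\gamma}/10$. Part (b) with $h\equiv1$ gives $R_n\ge\sqrt{L/n}/4$.

Thus, with constants depending only on $\gamma$,
$$
R_n(\delta)\asymp\Gamma_n(\delta)\asymp n^{-\gamma}+\sqrt{\ln(2/\delta)/n}.
$$

### 5.2. Parametric families with heavy-tailed ratios

Let $\Theta$ lie in the unit ball of $\mathbb R^k$. Suppose that $\|l_\theta\|_\alpha\le B$ and $\|l_\theta-l_{\theta'}\|_\alpha\le B|\theta-\theta'|$ for some $1<\alpha\le2$.

Successive $2^{-j}$-nets of $\Theta$ give increments $\Delta_j$ with $\|\Delta_j\|_\alpha\le B_j=3B2^{-j}$, and the prices $\kappa_j=5(j+1)k$ are admissible. Put $t_j=(\kappa_j+L)/n$, and truncate $\Delta_j$ at $B_jt_j^{-1/\alpha}$. Level $j$ then costs at most $2B_jt_j^{1-1/\alpha}$. By Theorem 1, the uniform error is at most
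$$
CB\Big(\frac{k+\ln(2/\delta)}n\Big)^{1-1/\alpha}.
$$
This is the single-target rate of Liang et al. (2025), now valid over the whole family, with $k$ added to $\ln(2/\delta)$.

## 6. Concluding Remarks

The quantity $\Gamma_n$ determines how well one sample can serve a family of targets, to within a logarithm. In particular, chained truncation attains the optimal polynomial convergence rate for every family. The remaining logarithm is exactly the worst-case price of using weights.

Three questions remain open. We have no formula for $R_n$ up to a constant, and Theorem 4 shows that such a formula must account for nonlinear estimators. We do not know whether Theorem 3 holds for $2\le K<2\Lambda^2$. Finally, our results cover bounded outputs and known envelopes, but not outputs known only to have a finite $p$-norm.

# Appendices

## A. Proof of Proposition 1

Here $l_\theta(x)=\exp(\theta\cdot x-|\theta|^2/2)$, so $I_2=e^{|\theta|^2}\le e$.

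Let $S$ be the set of coordinates at which all $n$ inputs are at most $-1$. Coordinates belong to $S$ independently, with a fixed positive probability. Hence $\sum_{k\in S}k^{-2\gamma}=\infty$ almost surely.

Take a finite $S'\subset S$ and put $V=\sum_{k\in S'}k^{-2\gamma}$. On $S'$, choose rational $\theta_k$ between $k^{-2\gamma}/(2\sqrt V)$ and $k^{-2\gamma}/\sqrt V$. Put $\theta_k=0$ elsewhere. Then $\theta\in\Theta$ and $l_\theta(X_i)\le e^{-\sqrt V/2}$ for all $i$. The TruLR estimate is at most $e^{-\sqrt V/2}$, while $\bar h(\theta)=1$. Let $V\to\infty$. $\square$

## B. Proof of Proposition 2

Fix an $r$-accurate estimator. Let $\mathbb Q_h$ be the law of the sample when $Y\in\{\pm1\}$ has conditional mean $h(X)$. Let $A_h$ be the event that $\sup_\theta|\hat h(\theta)-\langle l_\theta,h\rangle|\le r$.

(a) The events $A_m$, $m\in M$, are disjoint. The density $d\mathbb Q_m/d\mathbb Q_0=\prod_i(1+Y_im(X_i))$ has second moment $(1+\|m\|^2)^n$. By Cauchy–Schwarz,
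$$
(7/8)^2\le\mathbb Q_m(A_m)^2\le e^{n\|m\|^2}\mathbb Q_0(A_m).
$$
Multiply by $e^{-n\|m\|^2}$ and sum over $m$.

(b) Suppose $\|h\|_\Theta>r$. Then $A_h$ and $A_{-h}$ are disjoint, so the Hellinger affinity of $\mathbb Q_h$ and $\mathbb Q_{-h}$ is at most $2\sqrt\delta\le e^{-L/8}$.

The affinity equals $(\int\sqrt{1-h^2}\,dP_0)^n\ge(1-\|h\|^2)^n$. This exceeds $e^{-L/8}$ if $\|h\|^2<L/(16n)$. Hence $\|h\|^2<L/(16n)$ implies $\|h\|_\Theta\le r$. Applying this to $th$, $0<t\le1$, proves (b).

For the last assertion, partition the input space into cells of measure at most $\eta$. Give each cell an independent uniform variable $U$ on $[-1,1]$, and put $\tilde h(x)=\operatorname{sign}(h(x)-U)$ on that cell.

Given inputs in distinct cells, the outputs $\tilde h(X_i)$ have the same law as under $\mathbb Q_h$. Two inputs share a cell with probability at most $n^2\eta$. Moreover, $\langle l_\theta,\tilde h\rangle$ has mean $\langle l_\theta,h\rangle$ and variance at most $\sum_{\rm cells}(\int_{\rm cell}|l_\theta|\,dP_0)^2$, which tends to $0$ with $\eta$.

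Let $\eta\to0$ for each finite subfamily, and then let the subfamily increase to $\Theta$. Accuracy for deterministic outputs thus implies $\mathbb Q_h(A_h)\ge1-\delta$, which is all that (a) and (b) used. $\square$

## C. Proof of Lemma 1

Given a chain of cost $\rho$, put $a_\theta=\sum_{\nu\in\mathcal N_\theta}f_\nu$. The first and third terms in Definition 2 are each at most $\rho$.

Let $\xi=\sup_\nu G(f_\nu)^2/(2\kappa_\nu\|f_\nu\|^2)$, the supremum being over nonzero links. Then $\Pr(\xi>1+t)\le\sum_\nu e^{-\kappa_\nu(1+t)}\le e^{-t}$, so $\mathbb E\sqrt{2\xi}\le2$. The second term is therefore at most $2\rho$, and $\Gamma_n\le4\rho$.

Conversely, take any $A=\{a_\theta\}$. The majorizing measure theorem (Talagrand 2021) provides sets $A_j\subseteq A$ with $|A_j|\le2^{2^j}$ and
$$
\sup_\theta\sum_{j\ge0}2^{j/2}\|a_\theta-\pi_j(\theta)\|\le C\,\mathbb E\sup_\theta|G(a_\theta)|,
$$
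where $\pi_j(\theta)$ is a point of $A_j$ nearest to $a_\theta$.

Put $j_0=\lceil\log_2L\rceil$ and $j_1=\lceil\log_2n\rceil$. Use the link $\pi_{j_0}$ at level $j_0$, and the links $\pi_j-\pi_{j-1}$ for $j_0<j\le j_1$. Level $j$ has at most $2^{2^{j+1}}$ links, so the prices $3\cdot2^j$ are admissible.

The first link costs at most $C\sqrt{L/n}\sup_\theta\|a_\theta\|$. The other links and the remainder $\|a_\theta-\pi_{j_1}(\theta)\|$ together cost at most $C\,\mathbb E\sup_\theta|G(a_\theta)|/\sqrt n$. Add $\sup_\theta\|l_\theta-a_\theta\|_{\mathcal H}$ and take the infimum over $A$. $\square$

## D. Proof of Lemma 2

The objective is strongly concave. It is $L_2$-continuous on $\mathcal H$ by dominated convergence. A maximizing sequence is therefore Cauchy and converges to the unique maximizer.

The first-order condition is $\langle f-\tau m,h-m\rangle\le0$ for all $h\in\mathcal H$. It gives $\|f-\tau m\|_{\mathcal H}=\langle f-\tau m,m\rangle$, which is the equality in (3). The inequality in (3) follows from $\langle a,h\rangle-\tau\|h\|^2/2\le\|a\|^2/(2\tau)$.

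Adding the first-order condition for $m$ at $h=m'$ to that for $m'$ at $h=m$ gives (4). $\square$

## E. Proof of Lemma 3

Put $\tau_0=rn/L$, $\tilde l_\theta=[l_\theta]_{\tau_0}$ and $\rho=144r$. By (3) and (5), $\|l_\theta-\tilde l_\theta\|_1\le8r$. It is therefore enough to partition $\{\tilde l_\theta\}$ into sets of $\|\cdot\|_{(s)}$-diameter at most $\rho$.

For $s\le L/n$, one set suffices, by Proposition 2(b). For $L/n<s\le1$, we show that a set $S$ of diameter at most $2\rho$ splits into at most $\exp(Cns\Lambda)$ sets of diameter at most $\rho$. Since $\|\cdot\|_{(s)}\le2\|\cdot\|_{(s/4)}$, the lemma then follows by induction from $s/4$ to $s$ and a geometric sum.

*A finite set of tests.* Let $T=\{h\in\mathcal B:\|h\|^2\le s\}$. Let $M\subseteq T$ be a maximal set with pairwise $\|\cdot\|_\Theta$-distances greater than $2r$. By (1), $|M|\le2e^{ns}$. For each $h\in T$ there is $\bar m\in M$ with
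$$
|\langle\tilde l_\theta,h-\bar m\rangle|\le2r+16r=18r\qquad\text{for all }\theta. \tag{9}
$$

*A potential.* Fix $\tilde l_*\in S$, and let $V_0$ be the convex hull of $S-\tilde l_*$. Put $\tau=2\rho/s$. Every $f\in V_0$ has $|f|\le2\tau_0$. By (7), it also has $\Psi_\tau(f)\le2\rho$ and $\int(|f|-\tau)_+\,dP_0\le2\rho$.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=1/\max\{\tau,|x|\}$, and put $F(f)=\int\phi(f)\,dP_0$. Since $2\tau_0/\tau\le n/L$, we have $\phi'(x)\le\Lambda\min\{x/\tau,1\}$ on $[0,2\tau_0]$. Also $\Psi_\tau(f)=\int\int_0^{|f|}\min\{x/\tau,1\}\,dx\,dP_0$. Hence
$$
0\le F(f)\le\Lambda\Psi_\tau(f)\le2\rho\Lambda\qquad\text{on }V_0. \tag{10}
$$
For $f,g\in V_0$ and $h\in T$, put $b=\max\{\tau,|f|,|g|\}$. Then $\int h^2b\,dP_0\le\tau s+4\rho=6\rho$. By the formula for $\phi''$ and Cauchy–Schwarz,
$$
\frac{F(f)+F(g)}2-F\Big(\frac{f+g}2\Big)\ge\int\frac{(f-g)^2}{8b}\,dP_0\ge\frac{\langle f-g,h\rangle^2}{48\rho}. \tag{11}
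$$

*Encoding a target.* For each nonempty convex $V\subseteq V_0$, fix $g(V)\in V$ with $F(g(V))\le\inf_VF+\rho/768$. Given $f\in S-\tilde l_*$, start with $V=V_0$ and repeat the following step.

If $\|f-g(V)\|_{(s)}\le\rho/2$, stop. Otherwise, by (9), some $\bar m\in M$ has $\langle f-g(V),\bar m\rangle\ge\rho/2-36r=\rho/4$. Record $\bar m$, and replace $V$ by
$$
V'=\{f'\in V:\langle f'-g(V),\bar m\rangle\ge\rho/4\},
$$
which still contains $f$.

For $f'\in V'$, the midpoint of $f'$ and $g(V)$ lies in $V$. So (11) gives $F(f')\ge\inf_VF+\rho/768$. By (10), at most $1536\Lambda$ tests are recorded.

There are thus at most $(|M|+1)^{1536\Lambda}\le\exp(Cns\Lambda)$ possible records. Targets with the same record stop at the same $V$, so they are within $\rho$ of each other. $\square$

## F. Proof of Lemma 4

Put $M_{j,\emptyset}=I$. For a child $v'$ of $v$, put $M_{j,v'}=M_{j,v}O_{j,v'}$. The $O_{j,v'}$ are independent uniformly distributed matrices of the required sizes with orthonormal columns. This gives (a).

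Fix a tuple as in (b), and let $D$ be the number of columns of $M_{j,v}$. Then $M_{j,v_p}=M_{j,v}O_p$, where the $O_p$ are independent uniform $D\times D\lambda^{-\ell}$ matrices with orthonormal columns.

For a unit vector $z$, multiplying $|O_p^\top z|^2$ by an independent $\chi^2_D$ variable gives a $\chi^2_{D\lambda^{-\ell}}$ variable. Jensen's inequality therefore yields
$$
\mathbb E\exp\Big(\frac D4\sum_p|O_p^\top z|^2\Big)\le2^{D/2}.
$$
Using a $1/2$-net of the sphere with at most $5^D$ points,
$$
\Pr\Big(\sup_{|z|=1}\sum_p|O_p^\top z|^2>80\Big)\le5^D2^{D/2}e^{-5D}\le e^{-3D}.
$$
For given $(j,|v|,\ell)$ there are at most $\exp(\lambda^\ell d_j)\le e^D$ tuples. Since $D\ge d_1$, the total failure probability is at most $J^3e^{-2d_1}<1$. $\square$

## G. Proof of Lemma 5

Here and in Appendix H, "with high probability" means with probability tending to $1$ as $J\to\infty$, uniformly in $n$, $K$ and the model.

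*Basic estimates.* By Chebyshev's inequality, with high probability every stratum $j$ contains at least $2k_j$ observations. Condition on the stratum labels. Let $\hat\mu_j$ and $\hat\beta_j$ be the averages of $Y$ and $Yx$ over the first $k_j$ observations in stratum $j$. Let $\hat\beta_j'$ be the average of $Yx$ over the next $k_j$. Chebyshev's inequality also gives $\max_j|\hat\mu_j-\mu_j|\le J^{-2}$ with high probability.

Since $|Yz\cdot x|\le|z\cdot x|$, the sub-Gaussian Hoeffding inequality (Vershynin 2018) gives, for every fixed $z$,
$$
\Pr\Big(|z\cdot(\hat\beta_j-\beta_j)|>C|z|\sqrt{t/k_j}\Big)\le2e^{-t}, \tag{12}
$$
and likewise for $\hat\beta_j'$.

For $|v|<j$, call $i=j-1-|v|$ the *height* of $v$ in stratum $j$. With $M=M_{j,v}$, put
$$
S_j(v)=|M^\top\beta_j|^2,\qquad \hat S_j(v)=M^\top\hat\beta_j\cdot M^\top\hat\beta_j' .
$$
Along a path, $S_j$ is nondecreasing in the height and is at most $1$.

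Let $D=\lambda^id_j$ and $t=2d_{|v|}\le D$. By (12) and a net argument, $|M^\top(\hat\beta_j-\beta_j)|\le C\sqrt{D/k_j}$ except with probability $2e^{-D}$. Now write
$$
\hat S_j(v)-S_j(v)=M^\top\beta_j\cdot M^\top(\hat\beta_j-\beta_j)+M^\top\hat\beta_j\cdot M^\top(\hat\beta_j'-\beta_j).
$$
Apply (12) to both terms, conditioning on $\hat\beta_j$ for the second. Except with probability $6e^{-t}$, the error is at most $C\sqrt{tD}/k_j\le C\sqrt{(\lambda/q)^i/q_0}$.

Fix $q_0$ so large that this bound is at most $4^{-i}$. There are at most $e^{t/2}$ nodes of length $|v|$, and $t\ge J^6$. So with high probability
$$
|\hat S_j(v)-S_j(v)|\le4^{-i}\qquad\text{for all }j\text{ and }v. \tag{13}
$$

*Few nodes are prominent.* Call $v$ *prominent* in stratum $j$ if $S_j(v)>0$ and $S_j(v')\le17^\ell S_j(v)$ whenever $v'$ is the ancestor $\ell\ge1$ steps above $v$. This property depends on the model but not on the data.

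Fix $j$ and a length $m$. A node $v'$ of length $m-\ell$ has fewer than $\lambda^\ell$ children that lead to a prominent node of length $m$. Otherwise Lemma 4(b) would give $80S_j(v')\ge(\lambda/17)^\ell S_j(v')>0$, which is impossible.

Hence there are at most $\lambda^{J^2}$ prominent nodes for each $(j,m)$. All prominent nodes together have at most $J^3\lambda^{J^2}\le e^{9J^2}$ prefixes. Apply (12) with $t=10J^2$, and recall that $k_j\ge J^6$. With high probability,
$$
|z_j(\theta)\cdot(\hat\beta_j-\beta_j)|\le1/J\quad\text{whenever }(u_1,\dots,u_j)\text{ is a prefix of a prominent node.} \tag{14}
$$

*The estimator.* *Flag* a node $v$ of height $i$ in stratum $j$ if $\hat S_j(v)\ge2\cdot4^{-i}$ and $\hat S_j(v')\le2\cdot4^\ell\hat S_j(v)$ for every ancestor $v'$, where $\ell$ is its distance from $v$. Under (13), the following hold.

1. A flagged node is prominent. Indeed $S_j(v)\ge\hat S_j(v)/2>0$, and $S_j(v')\le(4^{\ell+1}+1)S_j(v)\le17^\ell S_j(v)$.
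2. If $S_j(v)\ge3\cdot4^{-i}$ and $S_j(v')\le4^\ell S_j(v)$ for every ancestor, then $v$ is flagged. Indeed $\hat S_j(v)\ge\frac23S_j(v)$, and $\hat S_j(v')\le\frac43\,4^\ell S_j(v)$.

Let $j^*$ be the greatest length of a prefix of $\theta$ that is flagged in some stratum, with $j^*=0$ if there is none. Set
$$
\hat h(\theta)=\frac1J\sum_j\hat\mu_j+\frac1{J^2}\sum_{j\le j^*}z_j(\theta)\cdot\hat\beta_j .
$$
By item 1 and (14), the errors in the terms $z_j(\theta)\cdot\hat\beta_j$, $j\le j^*$, total at most $1$.

*The omitted strata.* Fix $j>j^*$. Let $\sigma_i$ be the value of $S_j$ at the prefix of $\theta$ of height $i$. Put $i_0=j-1-j^*$ and $p=\lfloor i_0/2\rfloor$. We claim that $\sigma_0\le3\cdot4^{-p}$.

Suppose not, and let $i$ maximize $4^{-i}\sigma_i$ over $p\le i\le j-1$. Then $\sigma_i\ge\sigma_0>3\cdot4^{-i}$, and $\sigma_{i+\ell}\le4^\ell\sigma_i$ for all $\ell$. By item 2, the prefix of height $i$ is flagged, so $i\ge i_0$. But then
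$$
\sigma_i\ge4^{i-p}\sigma_p>3\cdot4^{i_0-2p}\ge3,
$$
which contradicts $\sigma_i\le1$.

Since $|z_j(\theta)\cdot\beta_j|\le\sqrt{\sigma_0}$, the claim gives
$$
\sum_{j>j^*}|z_j(\theta)\cdot\beta_j|\le\sqrt3\sum_{i_0\ge0}2^{-\lfloor i_0/2\rfloor}<7 .
$$
With (8), the error is at most $(1+1+7+\frac14)/J^2$ for all $\theta$, with high probability. $\square$

## H. Proof of Lemma 6

Suppose that weights $w_\theta(\mathbf X)\in\mathbb R^{Kn}$ are $r$-accurate, where $\mathbf X$ denotes all $Kn$ inputs. We couple a random output function with pure noise.

*A random output function.* Let $\xi_j\in\mathbb R^{d_j}$ be independent standard normal vectors, independent of $\mathbf X$, and write $\xi=(\xi_1,\dots,\xi_J)$. Define the random target $\theta$ by $u_j=\operatorname{sign}(\xi_j)/\sqrt{d_j}$.

In stratum $j$, write $y=M_{j,\theta_{<j}}^\top x$. Given $\xi$, this is standard normal in $\mathbb R^{d_j}$. With $\Phi$ the standard normal distribution function, put
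$$
h_\xi(j,x)=2\Phi\Big(\frac{\xi_j\cdot y}{\sqrt{16d_j-|y|^2}}\Big)-1\qquad\text{if }|y|^2<16d_j .
$$
Put $h_\xi=0$ otherwise and in stratum $0$.

Under the model $Y=h_\xi(X)$, we have $\mu_j=0$ by symmetry. The number $\zeta_j=z_j(\theta)\cdot\beta_j\in[-1,1]$ depends only on $\xi_j$.

For fixed $y$ with $|y|^2<16d_j$, we have $h_\xi=\mathbb E[\operatorname{sign}Z\mid\xi_j]$, where $Z$ is standard normal, jointly normal with $\xi_j$, and has correlation $y_m/(4\sqrt{d_j})$ with the $m$th coordinate of $\xi_j$. The signs of two standard normals with correlation $\varrho$ have covariance $\frac2\pi\arcsin\varrho$. Writing $V=|y|^2/d_j$, we get
$$
\mathbb E\zeta_j=\mathbb E\Big[\mathbf 1\{V<16\}\sum_m\frac{y_m}{\sqrt{d_j}}\,\frac2\pi\arcsin\frac{y_m}{4\sqrt{d_j}}\Big]\ge\frac{\mathbb E[V\mathbf 1\{V<16\}]}{2\pi}\ge\frac{13}{32\pi}>\frac18,
$$
using $\mathbb EV=1$ and $\mathbb EV^2\le3$. By Chebyshev's inequality and (8), with high probability
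$$
\langle l_\theta,h_\xi\rangle\ge\frac1{10J}. \tag{15}
$$

*The coupling.* Let $A_j$ be the matrix with one row $y^\top/(4\sqrt{d_j})$ for each observation in stratum $j$. The number of rows is binomial with mean $d_j/2$, so it exceeds $d_j$ with probability at most $2/d_j$. A standard normal matrix with $d$ columns and at most $d$ rows has operator norm below $4\sqrt d$, except with probability $e^{-2d}$. Hence the event $\mathcal E=\{\|A_j\|_{\rm op}<1\text{ for all }j\}$ has high probability.

Take further independent standard normal vectors $\xi_j'$. Put
$$
Z_j=A_j\xi_j+(I-A_jA_j^\top)^{1/2}\xi_j'\qquad\text{if }\|A_j\|_{\rm op}<1,
$$
and $Z_j=\xi_j'$ otherwise. Let $\varepsilon\in\{\pm1\}^{Kn}$ collect the signs of the $Z_j$, with independent fair signs in stratum $0$.

Given $\mathbf X$ and $(\xi_m,\xi_m')_{m<j}$, the matrix $A_j$ is fixed and $Z_j$ is standard normal. So $\varepsilon$ consists of independent fair signs and is independent of $\mathbf X$. On the other hand, by the definition of $h_\xi$,
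$$
\mathbb E[\varepsilon_i\mid\mathbf X,\xi]=h_\xi(X_i)\qquad\text{on }\mathcal E. \tag{16}
$$

*Conclusion.* Let $N=\sup_{\theta'}|w_{\theta'}\cdot\varepsilon|$. Fair signs form a model with $h=0$, so $\Pr(N>r)\le1/8$. By Markov's inequality, $\Pr(N>r\mid\mathbf X)\le1/5$ on a set of inputs of probability at least $3/8$.

Given $\mathbf X$, the variable $N$ is the norm of a Rademacher sum. Kahane's inequality (Kahane 1985) states that any such norm satisfies $\Pr(N>2t)\le4\Pr(N>t)^2$. Iterating it gives $\mathbb E[N\mid\mathbf X]\le Cr$ on that set of inputs.

By (16) and Jensen's inequality, on the same set,
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|\sum_iw_{\theta,i}h_\xi(X_i)\Big|\ \Big|\ \mathbf X\Big]\le Cr .
$$
Thus $\mathbf 1_{\mathcal E}|\sum_iw_{\theta,i}h_\xi(X_i)|\le10Cr$ with probability at least $\frac38\cdot\frac9{10}>\frac13$.

Accuracy under each model $Y=h_\xi(X)$ gives $|\sum_iw_{\theta,i}h_\xi(X_i)-\langle l_\theta,h_\xi\rangle|\le r$ with probability at least $7/8$. For large $J$, these two events, $\mathcal E$ and (15) hold together with positive probability. Hence $(10C+1)r\ge1/(10J)$. $\square$
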